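# Transelliptical Graphical Models: Large-Sample Rates beyond Kendall's Tau

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Han and Zhang estimate the latent concentration matrix of a transelliptical graphical model with spectral error of order $s(M^2\lambda)^{1-q}$. Here $\lambda=\sqrt{(\log d)/n}$, and $s$ and $M$ bound the $\ell_q$ and $\ell_1$ sums of each row. We give a polynomial-time rank-based estimator with error of order $s(M\lambda)^{1-q}+M^{5/4}\lambda$. It also estimates all latent partial correlations to within $C\lambda$, where $C$ is an absolute constant. For fixed $q$, these bounds hold once $n/\log d$ exceeds a polynomial in $s$, $M$ and the quartile ratio of the unknown generating variable. No moment or smoothness condition is needed. The first term matches a Gaussian lower bound in a sparse high dimensional regime. A lower bound in fixed dimension shows that the exponent $5/4$ cannot be reduced if the constant is to be independent of the generating variable.

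## 1 Introduction

We study how accurately a sparse graph on $d$ variables can be learned from $n$ observations when the variables are unknown increasing transformations of an elliptical vector. The graph is the support of $\Theta=\Sigma^{-1}$, where $\Sigma$ is the latent generalized correlation matrix. Throughout, $d\ge3$ and $\lambda=\sqrt{(\log d)/n}$. For $0\le q<1$, and with $0^0=0$, the parameter space is
$$\mathcal S_d(q,s,M)=\Big\{\Theta:\ \max_j\sum_k|\Theta_{jk}|\le M,\ \ \max_j\sum_k|\Theta_{jk}|^q\le s\Big\}.$$

For Gaussian data, the CLIME estimator [3] has spectral error of order $s(M^2\lambda)^{1-q}$. Under a bounded condition number, [4] improve this to $s(M\lambda)^{1-q}$ and prove a matching lower bound. Rank-based versions of CLIME for the nonparanormal family appear in [11, 19]. Liu, Han and Zhang [12, Theorem 5.1] show that CLIME applied to Kendall's tau keeps the rate $s(M^2\lambda)^{1-q}$ over the transelliptical family. It recovers the graph when the nonzero entries of $\Theta$ exceed a multiple of $M^2\lambda$.

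Later refinements based on Kendall's tau [21, 1] treat the largest eigenvalue or the condition number of $\Theta$ as a constant. In $\mathcal S_d(q,s,M)$ that eigenvalue can be as large as $M$. Recently, [20] removed the $\ell_1$ norm from Euclidean error bounds in the nonparanormal family by using normal scores. This relies on knowing the latent marginal law, which is unknown in the transelliptical family.

In this paper we lower the power of $M$ over all of $\mathcal S_d(q,s,M)$, for every generating variable. Let $\kappa$ be the ratio of the upper to the lower quartile of that variable. Suppose that $n/\log d$ exceeds a fixed power of $\max\{M,\kappa,2(8s)^{1/(1-q)}\}$. Then our estimator has spectral error at most
$$C\big\{s(M\lambda)^{1-q}+M^{5/4}\lambda\big\},$$
and it recovers the graph when the nonzero latent partial correlations exceed $C\lambda$ in absolute value. The constants are absolute. The sample size condition is the price of the improvement, since the bound of [12] does not need it. Section 6 gives lower bounds for both terms, each in a specified regime.

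The method has two ingredients. We first learn the latent scale, at a slow rate, from the symmetry of conditional distributions. We then use the signs of regression residuals, on which the error of the first step has only a second-order effect.

## 2 Background on Elliptical Distributions

Let $U$ be uniform on the unit sphere of $\mathbb R^d$, let $\xi>0$ be independent of $U$, and put $Y=\xi U$. For a positive definite $\Sigma$ with unit diagonal, $Z=\Sigma^{1/2}Y$ is elliptical with generating variable $\xi$ [7].

**Definition 2.1 (spread).** The variable $\xi$ has spread at most $\kappa$ if, for some $r>0$, we have $\mathbb P(\xi>r)\le1/4$ and $\mathbb P(\xi<r/\kappa)\le1/4$.

Every $\xi$ has finite spread. For the Gaussian, the Cauchy, and all multivariate $t$ laws with at least one degree of freedom, the spread is bounded by an absolute constant. Rescaling $Z$ will not affect the model, so we take $r=\sqrt d$ until the end of Section 5.

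Let $R=(Y_1^2+Y_2^2+Y_3^2)^{1/2}$. Given $R$, the vector $(Y_1,Y_2,Y_3)$ is uniform on the sphere of radius $R$. Hence $Y_1$ and $(Y_1,Y_2)$ have densities
$$p_1(z)=\mathbb E\,\frac{1\{R>|z|\}}{2R},\qquad p_2(y)=\mathbb E\,\frac{1\{R>\|y\|_2\}}{2\pi R\sqrt{R^2-\|y\|_2^2}}.\tag{1}$$
Put $H(z)=2\mathbb P(Y_1\le z)-1$. This function is odd, continuous, and concave on $[0,\infty)$. Its inverse $g$ on $(-1,1)$ is odd, increasing, and convex on $[0,1)$.

**Lemma 2.1.** Let $\xi$ have spread at most $\kappa$. For all $z,t,t'>0$:

(a) $2p_1(z)\le1/z$;

(b) $g(0.26)\ge0.01/\kappa$;

(c) $\mathbb P(\xi\le\sqrt d,\ R>t)\le3/t^2$;

(d) $\mathbb P(|Y_1|\le t,\ |Y_2|\le t',\ |Y_3|\ge z)\le tt'/z^2$.

*Proof.* Part (a) follows from (1). The density of $\sqrt d\,U_1$ is at most $\Gamma(\frac d2)/\{\sqrt{\pi d}\,\Gamma(\frac{d-1}2)\}\le1/2$. Thus $H(z)\le1/4+\kappa z$, which gives (b). Part (c) is Markov's inequality for $d(U_1^2+U_2^2+U_3^2)$. For (d), the density of $(Y_1,Y_2)$ given $R$ is $1/(2\pi R|Y_3|)$, which is at most $1/(2\pi z^2)$ where $|Y_3|\ge z$. ∎

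## 3 Transelliptical Graphical Models

**Definition 3.1 ([12]).** We write $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$ if the $f_j$ are strictly increasing and $Z=(f_1(X_1),\dots,f_d(X_d))^T$ has the elliptical law of Section 2. The latent partial correlations are $\Gamma_{jk}=-\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}$ for $j\ne k$. The graph $G$ joins $j$ and $k$ when $\Gamma_{jk}\ne0$.

If $F_l$ is the distribution function of $X_l$, then $V_l:=2F_l(X_l)-1=H(Z_l)$ is uniform on $(-1,1)$, and $Z_l=g(V_l)$.

For an index set $T$ and $j\notin T$, define
$$\beta_j=\Sigma_{TT}^{-1}\Sigma_{Tj},\qquad \mu_j=\beta_j^TZ_T,\qquad \sigma_{j\cdot T}^2=1-\Sigma_{jT}\beta_j,\qquad \varepsilon_j=\frac{Z_j-\mu_j}{\sigma_{j\cdot T}}.$$
For distinct $j,k\notin T$, define the *partial angle* $\alpha_{jk\cdot T}\in(0,\pi)$ by
$$\cos\alpha_{jk\cdot T}=\frac{\Sigma_{jk}-\Sigma_{jT}\beta_k}{\sigma_{j\cdot T}\,\sigma_{k\cdot T}}.$$

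**Lemma 3.1.** Write $\alpha=\alpha_{jk\cdot T}$.

(a) We have $\sigma^2_{j\cdot T\cup\{k\}}=\sigma^2_{j\cdot T}\sin^2\alpha$. Both $\sigma^2_{j\cdot T}$ and $\sin^2\alpha$ lie in $[1/\Theta_{jj},1]$.

(b) Define $\varepsilon'$ by $\varepsilon_k=\varepsilon_j\cos\alpha+\varepsilon'\sin\alpha$. The law of $(Z_T,\varepsilon_j,\varepsilon')$ is invariant under orthogonal maps of the last two coordinates. For $l\in T$, the vector $(\varepsilon_j,\varepsilon',Z_l)$ has the law of $(Y_1,Y_2,Y_3)$.

*Proof.* Write $Z_l=u_l^TY$, where the $u_l$ are unit vectors with Gram matrix $\Sigma$. Then $\sigma_{j\cdot T}$ is the distance from $u_j$ to the span of $\{u_l:l\in T\}$. It decreases as $T$ grows and equals $\Theta_{jj}^{-1/2}$ when $T$ contains every other index. One Gram–Schmidt step now gives (a). The vectors representing $\varepsilon_j$ and $\varepsilon'$ are orthonormal and orthogonal to that span. So (b) follows from the spherical symmetry of $Y$. ∎

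The next lemma shows that residual signs determine the partial angle, and that errors of size $\zeta$ in the residuals cause a bias of order only $\zeta^2$.

**Lemma 3.2.** Fix $l\in T$ and $z_0>0$. Let $\mathcal K$ be an event determined by $Z_T$ on which $|Z_l|\ge z_0$. For $i\in\{j,k\}$, let $\hat\chi_i\in\{-1,1\}$ be a function of $(Z_T,Z_i)$ that equals $\operatorname{sign}\varepsilon_i$ on $\mathcal K\cap\{|\varepsilon_i|>\zeta\}$. Then, with $\alpha=\alpha_{jk\cdot T}$,
$$\Big|\mathbb P(\mathcal K,\ \hat\chi_j\ne\hat\chi_k)-\frac\alpha\pi\,\mathbb P(\mathcal K)\Big|\le\frac{6\zeta^2}{z_0^2\sin\alpha}.$$

*Proof.* Put $\chi_i=\operatorname{sign}\varepsilon_i$ and $\delta_i=(\hat\chi_i-\chi_i)1_{\mathcal K}$. By Lemma 3.1(b), the direction of $(\varepsilon_j,\varepsilon')$ is uniform given $Z_T$. Hence $\mathbb P(\chi_j\ne\chi_k\mid Z_T)=\alpha/\pi$. The quantity to be bounded is therefore
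$$\tfrac12\big|\mathbb E(\delta_j\chi_k+\chi_j\delta_k+\delta_j\delta_k)\big|.$$

The variable $\delta_j$ is a function of $(Z_T,\varepsilon_j)$ and vanishes unless $|\varepsilon_j|\le\zeta$. If also $|\varepsilon'|\sin\alpha>\zeta$, then $\chi_k=\operatorname{sign}\varepsilon'$. The reflection $\varepsilon'\mapsto-\varepsilon'$ shows that this region contributes zero to $\mathbb E\delta_j\chi_k$. By Lemma 2.1(d), the remaining region contributes at most $2\zeta^2/(z_0^2\sin\alpha)$ in absolute value. The same bound holds for $\mathbb E\chi_j\delta_k$.

Finally, $\delta_j\delta_k\ne0$ forces $|\varepsilon_j|\le\zeta$ and $|\varepsilon'|\le2\zeta/\sin\alpha$. Thus $\mathbb E|\delta_j\delta_k|\le8\zeta^2/(z_0^2\sin\alpha)$. ∎

## 4 Rank-based Residual Sign Estimator

Split the sample into four parts $\mathcal D_0,\dots,\mathcal D_3$ of size $\lfloor n/4\rfloor$. Let $\hat S_{jk}=\sin(\frac\pi2\hat\tau_{jk})$ and $\hat S_{jj}=1$, where $\hat\tau_{jk}$ is Kendall's tau computed on $\mathcal D_1$. Let $\hat F_l$ be the empirical distribution function of $X_l$ on $\mathcal D_1$. For any observation, put $\hat V_l=2\hat F_l(X_l)-1$.

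We write $[x]_c=\max\{-c,\min\{x,c\}\}$, and $\mathbf I$ for an identity matrix. The norms $\|\cdot\|_{\max}$, $\|\cdot\|_{L_1}$ and $\|\cdot\|_{L_2}$ are the largest absolute entry, the largest absolute row sum and the spectral norm. If a step below is undefined, its output may be chosen arbitrarily.

### 4.1 Estimating a Partial Angle

Given $(j,k,T)$, put $W=T\cup\{j,k\}$ and $N=|W|$. Choose distinct $a,b\in W$ maximizing $|\hat S_{ab}|$.

If $T=\emptyset$ or $|\hat S_{ab}|\le1/(8N)$, define $\hat\alpha_{jk\cdot T}$ by substituting $\hat S$ for $\Sigma$ in the definition of $\alpha_{jk\cdot T}$. Otherwise, use the following three steps.

**Step 1: range.** Let $v_0$ be the empirical $0.7$-quantile of $\max_{l\in W}|\hat V_l|$ on $\mathcal D_1$. Put $v_i=v_0+i/(100N)$ for $i=1,2,3$.

**Step 2: latent scale.** Let $w=v_2/\lceil\lambda^{-3/5}\rceil$. The multiples of $w$ in $[-v_2,v_2]$ are the *grid points*, and the half-open intervals between consecutive grid points are the *cells*. For a cell $I$, let $\hat\Phi_I$ be the empirical distribution function of $\hat V_b$ among the observations in $\mathcal D_2$ with $\hat V_a\in I$.

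Consider odd continuous functions $\psi$ on $[-v_2,v_2]$ that are linear on each cell and satisfy $\psi(v_1)=1$. Minimize $\eta$ over $\psi$, $\eta$ and real numbers $(c_I)$, subject to
$$\begin{aligned}
0\le\psi(v+w)-\psi(v)&\le\eta&&\text{if }v<v_2,\\
\psi(v)+\psi(v')&\ge c_I-\eta&&\text{if }\hat\Phi_I(v)+\hat\Phi_I(v')>1+2w,\\
\psi(v)+\psi(v')&\le c_I+\eta&&\text{if }\hat\Phi_I(v)+\hat\Phi_I(v')<1-2w,
\end{aligned}\tag{2}$$
for all cells $I$ and grid points $v,v'$. This linear program seeks a scale on which each conditional distribution is nearly symmetric. Put $\hat Z_l=\psi([\hat V_l]_{v_1})$.

**Step 3: residual signs.** For $i\in\{j,k\}$, let $\hat\beta_i=\hat S_{TT}^{-1}\hat S_{Ti}$ and $\hat\mu_i=\hat\beta_i^T\hat Z_T$. Set $\hat\chi_i=1$ if $\hat Z_i>\hat\mu_i$, and $\hat\chi_i=-1$ otherwise. Let $l_0=\min T$. Keep an observation in $\mathcal D_3$ if
$$|\hat V_{l_0}|\ge0.27\qquad\text{and}\qquad\max\Big\{\max_{l\in T}|\hat Z_l|,\ |\hat\mu_j|,\ |\hat\mu_k|\Big\}\le1-\sqrt\lambda.\tag{3}$$
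Let $\hat\alpha_{jk\cdot T}$ be $\pi$ times the fraction of kept observations with $\hat\chi_j\ne\hat\chi_k$.

### 4.2 Estimating the Concentration Matrix and the Graph

Let $B$ and $C_0$ be tuning parameters. Let $\hat S^{(0)}$ be the analogue of $\hat S$ on $\mathcal D_0$. As in [3, 12], let $\tilde\Theta$ minimize $\sum_{l,j}|\tilde\Theta_{lj}|$ subject to $\|\hat S^{(0)}\tilde\Theta-\mathbf I\|_{\max}\le\sqrt\lambda$. Put
$$\mathcal N_j=\{j\}\cup\{l:|\tilde\Theta_{lj}|\ge1/B\}.$$

For each set $J$ of one or two indices, let $T=\big(\bigcup_{i\in J}\mathcal N_i\big)\setminus J$, and let $O$ be the complement of $T\cup J$. Form the symmetric matrix $\hat Q$, indexed by $J\cup O$, with unit diagonal and off-diagonal entries $\cos\hat\alpha_{ll'\cdot T}$. For $i,i'\in J$, set
$$\hat\theta_i\in\arg\min_{\|\theta\|_1\le1}\|\hat Q_{OO}\theta-\hat Q_{Oi}\|_\infty,\qquad\hat\Psi_{ii'}=\hat Q_{ii'}-\hat Q_{iO}\hat\theta_{i'}.\tag{4}$$
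If $O$ is empty, the last term is zero.

For $J=\{j,k\}$ with $j<k$, put $\hat\Gamma_{jk}=\hat\Gamma_{kj}=\hat\Psi_{jk}/(\hat\Psi_{jj}\hat\Psi_{kk})^{1/2}$. For $J=\{j\}$, list $T=\{l_1,\dots,l_t\}$ and put
$$\hat\Theta_{jj}^{-1}=\hat\Psi_{jj}\prod_{i=1}^t\sin^2\hat\alpha_{jl_i\cdot\{l_1,\dots,l_{i-1}\}}.\tag{5}$$
The graph $\hat G$ joins $j$ and $k$ when $|\hat\Gamma_{jk}|>2C_0\lambda$. On its edges, set $\hat\Theta_{jk}=-\hat\Gamma_{jk}(\hat\Theta_{jj}\hat\Theta_{kk})^{1/2}$. All other off-diagonal entries of $\hat\Theta$ are zero.

The procedure depends only on ranks. It estimates at most $d^4$ angles and solves polynomially many linear programs of polynomial size.

**Remark 4.1.** Inverting the Kendall matrix loses a factor $M^2$ even for Gaussian data. Take $d=4$ and $\Sigma=(1+r)\mathbf I-r\mathbf 1\mathbf 1^T$ with $0<r<1/3$. Then $M=\|\Theta\|_{L_1}=1/(1-3r)$ and $\Theta\mathbf 1=M\mathbf 1$. Compute $\hat S$ from all $n$ observations. By the central limit theorem for U-statistics, $\sqrt n\,\mathbf 1^T(\hat S^{-1}-\Theta)\mathbf 1$ has a normal limit with variance
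$$\pi^2(1-r^2)M^4\operatorname{Var}k(Z),\qquad k(z)=\mathbb E\Big(\sum_l\operatorname{sign}(z_l-Z_l)\Big)^2.$$
At $r=1/3$, the function $k$ is continuous on $\mathbf 1^\perp$. It tends to $0$ along the ray through $(1,1,-1,-1)$ and to $4$ along the ray through $(1,1,1,-3)$. By dominated convergence, $\operatorname{Var}k(Z)$ therefore has a positive limit as $M\to\infty$.

## 5 Asymptotic Properties

Our main result is the following.

**Theorem 5.1.** There are absolute constants $A,C_0,C_1$ with the following property. Let $d\ge3$, and observe $n$ independent copies of $X\sim TE_d(\Sigma,\xi;f_1,\dots,f_d)$. Suppose that $\Theta\in\mathcal S_d(q,s,M)$ with $0\le q<1$, that $\xi$ has spread at most $\kappa$, and that
$$B\ge\max\{M,\ \kappa,\ 2(8s)^{1/(1-q)}\},\qquad n\ge B^A\log d.\tag{6}$$
Then, with probability at least $1-d^{-2}$,
$$\text{(Partial correlations)}\qquad\max_{j\ne k}|\hat\Gamma_{jk}-\Gamma_{jk}|\le C_0\lambda,\tag{7}$$
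$$\text{(Parameter estimation)}\qquad\|\hat\Theta-\Theta\|_{L_2}\le\|\hat\Theta-\Theta\|_{L_1}\le C_1\big\{s(M\lambda)^{1-q}+M^{5/4}\lambda\big\}.\tag{8}$$

(Graph recovery) On the same event, $\hat G$ has no false edge and contains every edge with $|\Gamma_{jk}|>3C_0\lambda$. In particular, $\hat G=G$ if every nonzero off-diagonal entry of $\Theta$ exceeds $3C_0M\lambda$ in absolute value.

**Remark 5.1.** The first term of (8) dominates if $s\ge M^{1/4}$, or if $q>0$ and $n\ge M^{2+1/(2q)}\log d$. The gain over [12] is then the factor $M^{1-q}$. The choice $B=(n/\log d)^{1/A}$ satisfies (6) whenever any choice does, so $q,s,M,\kappa$ need not be known.

We use the following conventions in the proof. Since $\Theta_{jj}\ge1$, we have $s,M\ge1$, $s\le B$ and $B\ge16$. The letter $C$ denotes an absolute constant, and $B_*$ denotes a quantity of the form $B^C$. Both may change between occurrences, and neither depends on $A$. Since $\lambda\le B^{-A/2}$, an inequality $B_*\lambda^c\le1$ with fixed $c>0$ holds once $A$ is large. We use finitely many such inequalities and choose $A$ last.

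"With high probability" means with probability at least $1-d^{-12}$. We use two standard inequalities for samples of size $m$.

- **Dvoretzky–Kiefer–Wolfowitz (DKW) [13].** An empirical distribution function has uniform error above $t$ with probability at most $2e^{-2mt^2}$.
- **Bernstein [9].** Consider a mean of independent Bernoulli($p$) variables, or a U-statistic of order two with a Bernoulli($p$) kernel. With probability at least $1-2e^{-x}$, it is within $C\{\sqrt{p(1-p)x/m}+x/m\}$ of $p$.

We also use the identity $\Sigma_{jk}=\sin(\frac\pi2\tau_{jk})$ for the population Kendall's tau [10, 12].

In the next three lemmas, the hypotheses of Theorem 5.1 hold and $(j,k,T)$ is fixed with $|T|\le4B^2$. Thus $N\le B_*$. Probabilities involving $Z$ refer to a new observation.

**Lemma 5.1.** With high probability over $\mathcal D_1$, we have $\|\hat S-\Sigma\|_{\max}\le C\lambda$, and $|\hat V_l-V_l|\le C\lambda$ for every $l$ and every value of $X_l$. On the same event $v_3<1$, and the numbers $K_i=g(v_i)$ satisfy:

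(a) $\mathbb P(\max_{l\in W}|Z_l|\le K_0)\ge0.695$;

(b) $K_0\ge1/B_*$, $K_3\le B_*$, and $K_{i+1}-K_i\ge1/B_*$ for $i=0,1,2$;

(c) $p_2\ge1/B_*$ on the disc of radius $K_3$, and $g$ is $B_*$-Lipschitz on $[-v_3,v_3]$.

*Proof.* The first two bounds follow from the Bernstein and DKW inequalities and a union bound.

The distribution function $\Pi$ of $\max_{l\in W}|V_l|$ is $N$-Lipschitz. Replacing $\hat V_l$ by $V_l$ moves the empirical quantile $v_0$ by at most $C\lambda$. Another use of DKW therefore gives $|\Pi(v_0)-0.7|\le CN\lambda\le0.005$. This proves (a). It also gives $\Pi(v_3)\le0.735$, so $v_3<1$.

It follows that $\mathbb P(\max_{l\in W}|Z_l|>K_3,\ \xi\le\sqrt d)\ge0.01$. Each $(Z_l,\xi)$ has the law of $(Y_1,\xi)$, so $\mathbb P(R>K_3,\ \xi\le\sqrt d)\ge0.01/N$. By Lemma 2.1(c),
$$\mathbb P(K_3<R\le25\sqrt N)\ge0.005/N.$$
Thus $K_3\le25\sqrt N$. By (1), both $p_1$ and $p_2$ are at least $1/B_*$ within radius $K_3$. This proves (c).

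Finally, $v_0\ge\Pi(v_0)>0.26$, so $K_0\ge0.01/\kappa$ by Lemma 2.1(b). Convexity of $g$ gives $K_{i+1}-K_i\ge K_0/(100N)$. ∎

**Lemma 5.2.** Fix $\mathcal D_1$ as in Lemma 5.1, and suppose that Steps 1–3 are used. With high probability over $\mathcal D_2$,
$$\big|\hat Z_l-[Z_l/K_1]_1\big|\le B_*w$$
for every $l$ and every value of $X_l$.

*Proof.* Note that $\lambda^{3/5}/3\le w\le\lambda^{3/5}$. Put $\rho=\Sigma_{ab}$ and $\sigma=\sqrt{1-\rho^2}$. Then $|\rho|\ge1/(16N)$, and $\sigma^2\ge1/M$ by Lemma 3.1(a). Write $Z_b=\rho Z_a+\sigma Y'$, where $(Z_a,Y')$ has density $p_2$.

*Conditional distribution functions.* For a cell $I$, let $z_I$ be the value of $g$ at its midpoint. The event $\mathcal A_I=\{\hat V_a\in I\}$ is determined by $Z_a$ and has probability at least $w/4$. On it, $|Z_a-z_I|\le B_*w$. Let $\Lambda_I$ be the distribution function of $\sigma Y'$ given $\mathcal A_I$. By symmetry, $\Lambda_I(y)+\Lambda_I(-y)=1$.

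There are $O(\lambda^{-3/5})$ cells, and $nw^3\ge\lambda^{-1/5}(\log d)/27$. Apply Bernstein's inequality to the cell counts, and then DKW conditionally on the counts. With high probability, every cell receives at least $nw/40$ observations and every $\hat\Phi_I$ is uniformly within $w$ of its population version. By Lemma 5.1 there is then a $\zeta_0\le B_*w$ such that, for all $I$ and $|v|\le v_2$,
$$\Lambda_I(g(v)-\rho z_I-\zeta_0)-w\le\hat\Phi_I(v)\le\Lambda_I(g(v)-\rho z_I+\zeta_0)+w.\tag{9}$$

*The value of the program.* If $\hat\Phi_I(v)+\hat\Phi_I(v')>1+2w$, then (9) and the symmetry of $\Lambda_I$ give
$$g(v)+g(v')\ge2\rho z_I-2\zeta_0.$$
If the sum is below $1-2w$, they give $g(v)+g(v')\le2\rho z_I+2\zeta_0$. Interpolate $g$ linearly between grid points, and divide by the value of the interpolant at $v_1$, which is at least $K_1$ by convexity. The result is feasible for (2) with $\eta\le B_*w$. Hence the minimizer has $\eta\le B_*w$, and $\psi$ is $B_*$-Lipschitz.

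Put $h=\psi\circ H$ on $[-K_2,K_2]$. This function is continuous and odd, and $h(K_1)=1$.

*An approximate functional equation.* Define
$$\ell=\frac{|\rho|\,\sigma\,(K_2-K_1)}7\ge\frac1{B_*},\qquad\phi(x,x')=\Big(\frac{x+x'}{2\rho},\ \frac{x-x'}{2\sigma}\Big).$$
Call $(x,x')$ *admissible* if $\|\phi(x,x')\|_2\le(K_1+K_2)/2$, $|x'|\ge\ell$ and $|x+x'|\ge\ell$. We claim that every admissible pair satisfies
$$|h(x)+h(x')-c_I|\le B_*w,\tag{10}$$
where $I$ is the cell containing $H((x+x')/(2\rho))$.

To see this, let $(z,y)=\phi(x,x')$. Then $x=\rho z+\sigma y$ and $x'=\rho z-\sigma y$, so $|x|,|x'|,|z|\le(K_1+K_2)/2$. Also $|z|\ge\ell/2$. On $\mathcal A_I$ we have $|Z_a-z|\le B_*w$, so $|Z_a|\ge\ell/4$. Lemma 2.1(a) gives $p_1(Z_a)\le2/\ell$. By Lemma 5.1(c), the conditional density $p_2(Z_a,\cdot)/p_1(Z_a)$ is at least $1/B_*$ within distance $(K_2-K_1)/2$ of $y$. Consequently, $\Lambda_I$ has density at least $1/B_*$ within distance $\ell$ of $\sigma y$.

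Put $\zeta_1=\zeta_0+|z-z_I|\le B_*w$, and let $2\zeta_1<\zeta_2\le\ell/2$. Round $H(x)$ and $H(x'+\zeta_2)$ up to grid points $v$ and $v'$. By (9),
$$\begin{aligned}
\hat\Phi_I(v)+\hat\Phi_I(v')&\ge1+\Lambda_I(\sigma y-\zeta_1)-\Lambda_I(\sigma y+\zeta_1-\zeta_2)-2w\\
&\ge1+(\zeta_2-2\zeta_1)/B_*-2w.
\end{aligned}$$
This exceeds $1+2w$ for a suitable $\zeta_2\le B_*w$. So (2) gives $\psi(v)+\psi(v')\ge c_I-\eta$.

By Lemma 2.1(a), $H$ is $(2/\ell)$-Lipschitz on $[x',x'+\zeta_2]$. Thus $\psi(v)\le h(x)+\eta$ and $\psi(v')\le h(x')+B_*w$. This proves the lower bound in (10). Rounding $H(x)$ and $H(x'-\zeta_2)$ down proves the upper bound in the same way.

*Second differences.* Fix $|x|\le K_1$ and put $x_0'=(2\rho^2-1)x$. Then $\phi(x,x_0')=(\rho x,\sigma x)$ has norm at most $K_1$. Choose $x'$ with
$$|x'-x_0'|\le5\ell,\qquad|x'|\ge2\ell,\qquad|x+x'|\ge2\ell.$$
This is possible because the last two conditions exclude a set of length at most $8\ell$.

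The map $\phi$ is linear, and $\|\phi(u,u')\|_2\le(|u|+|u'|)/(2|\rho|\sigma)$. Hence, for $0\le t\le\ell$, the four pairs
$$(x+t,x'-t),\qquad(x,x'),\qquad(x-t,x'),\qquad(x,x'-t)$$
are admissible. The first two have the same sum, and so do the last two. Combining the four instances of (10) with signs $+,-,+,-$ gives
$$|h(x+t)+h(x-t)-2h(x)|\le\zeta_3:=B_*w.\tag{11}$$

*Approximate linearity.* Let $x$ maximize $\varphi(x)=h(x)-x/K_1+\zeta_3x^2/\ell^2$ on $[-K_1,K_1]$. If $|x|\le K_1-\ell$, then (11) gives $\varphi(x+\ell)+\varphi(x-\ell)>2\varphi(x)$, which is impossible. So $t=K_1-|x|<\ell$, and
$$2\varphi(x)\le\varphi(x+t)+\varphi(x-t)+\zeta_3\le\varphi(x)+\zeta_3K_1^2/\ell^2+\zeta_3.$$
Thus $\max\varphi\le B_*w$. Since $h$ is odd, $|h(z)-z/K_1|\le B_*w$ for all $|z|\le K_1$. Finally, the Lipschitz bound on $\psi$ gives $|\hat Z_l-h([Z_l]_{K_1})|\le B_*\lambda$. ∎

**Lemma 5.3.** With probability at least $1-d^{-8}$,
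$$|\hat\alpha_{jk\cdot T}-\alpha_{jk\cdot T}|\le C\lambda\sqrt{\sin\alpha_{jk\cdot T}}.\tag{12}$$

*Proof.* Drop the subscripts. Recall that $\sin^2\alpha\ge1/M$, and work on the event of Lemma 5.1.

If $T=\emptyset$, then $\hat\alpha/\pi$ is the fraction of discordant pairs. It is a U-statistic with a Bernoulli($\alpha/\pi$) kernel, so Bernstein's inequality gives (12).

If $|\hat S_{ab}|\le1/(8N)$, both $\hat S_{WW}$ and $\Sigma_{WW}$ are within $1/4$ of $\mathbf I$ in $\|\cdot\|_{L_1}$. Their inverses are within $1/3$ of $\mathbf I$ in that norm, and so differ entrywise by at most $(4/3)^2C\lambda$. The two partial correlations therefore lie in $[-1/2,1/2]$ and differ by at most $C\lambda$. This gives (12).

In the remaining case, fix $\mathcal D_2$ as in Lemma 5.2. The smallest eigenvalue of $\Sigma$ is at least $1/M$. Hence $\|\beta_i\|_1\le B_*$ and $\|\hat\beta_i-\beta_i\|_1\le B_*\lambda$ for $i\in\{j,k\}$. Consequently,
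$$|\hat\mu_i-\mu_i/K_1|\le B_*w\qquad\text{whenever }\max_{l\in T}|Z_l|\le K_1.\tag{13}$$

Let $\mathcal K$ be the event (3), which is determined by $Z_T$. We first bound its probability. Negating $(\varepsilon_j,\varepsilon_k)$ while keeping $Z_T$ fixed produces a vector with the same law as $Z_W$. By Lemma 5.1(a), both vectors lie in $[-K_0,K_0]^W$ with probability at least $0.39$. Their average $(Z_T,\mu_j,\mu_k)$ then lies there too. Since $K_0/K_1\le1-1/B_*$, the second condition in (3) holds on this event. The first condition fails with probability at most $0.28$. Thus $\mathbb P(\mathcal K)\ge0.1$.

We next check the hypotheses of Lemma 3.2. On $\mathcal K$ we have $|Z_{l_0}|\ge g(0.26)\ge0.01/\kappa$. Since $B_*w\le\sqrt\lambda/4$, Lemma 5.2 shows that $|Z_l|<K_1$ on $\mathcal K$ for all $l\in T$. So (13) applies, and $|\mu_i|/K_1\le1-\sqrt\lambda/2$. It follows that $[Z_i/K_1]_1-\mu_i/K_1$ has the sign of $\varepsilon_i$ and absolute value at least
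$$\min\{\sigma_{i\cdot T}|\varepsilon_i|/K_1,\ \sqrt\lambda/2\}.$$
It differs from $\hat Z_i-\hat\mu_i$ by at most $B_*w$. Therefore Lemma 3.2 applies with some $\zeta\le B_*w$.

For $p=\mathbb P(\hat\chi_j\ne\hat\chi_k\mid\mathcal K)$, we obtain $|p-\alpha/\pi|\le B_*\lambda^{6/5}$, and hence $p(1-p)\le C\sin\alpha$. With high probability, at least $n/100$ observations are kept. Given their number, the count with $\hat\chi_j\ne\hat\chi_k$ is binomial with parameter $p$. Bernstein's inequality gives, with high probability,
$$|\hat\alpha-\alpha|\le C\lambda\sqrt{\sin\alpha}+C\lambda^2+B_*\lambda^{6/5}\le C\lambda\sqrt{\sin\alpha}.$$
The failure probabilities above sum to less than $d^{-8}$. ∎

**Proof of Theorem 5.1.**

*Screening.* With high probability, $\|\hat S^{(0)}-\Sigma\|_{\max}\le C\lambda$. Then $\Theta$ is feasible for the program defining $\tilde\Theta$. This program separates over columns, so every column of $\tilde\Theta$ has $\ell_1$ norm at most $M$. Hence $\|\Sigma\tilde\Theta-\mathbf I\|_{\max}\le2\sqrt\lambda$, and
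$$\|\tilde\Theta-\Theta\|_{\max}\le2M\sqrt\lambda\le1/(2B).$$
Thus $|\Theta_{lj}|\ge1/(2B)$ for $l\in\mathcal N_j$, and $|\Theta_{lj}|\le2/B$ otherwise. By (6),
$$|\mathcal N_j|\le\min\{2B^2,\ s(2B)^q\},\qquad\sum_{l\notin\mathcal N_j}|\Theta_{lj}|\le s(2/B)^{1-q}\le\frac18.\tag{14}$$

Condition on $\mathcal D_0$, which determines the angles to be estimated. By a union bound, (12) holds for all of them, together with (14), with probability at least $1-d^{-12}-d^{-4}\ge1-d^{-2}$. We work on this event.

*Partial correlations.* Fix $J,T,O$ as in Section 4.2. Let $Q$ be the population version of $\hat Q$. By (12), $\delta:=\|\hat Q-Q\|_{\max}\le C\lambda$.

Let $D=\operatorname{diag}(\sigma_{l\cdot T}:l\notin T)$, whose entries are at most one. Block inversion gives $Q^{-1}=D\Theta_{T^cT^c}D$ and
$$\Psi:=Q_{JJ}-Q_{JO}Q_{OO}^{-1}Q_{OJ}=(D_{JJ}\Theta_{JJ}D_{JJ})^{-1},\qquad Q_{OO}^{-1}Q_{OJ}=-(Q^{-1})_{OJ}\Psi.\tag{15}$$
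Since $0\preceq\Psi\preceq Q_{JJ}$, the entries of $\Psi$ are at most one in absolute value. By (14) and (15), the vectors $\theta_i=Q_{OO}^{-1}Q_{Oi}$ satisfy $\|\theta_i\|_1\le1/4$ for $i\in J$. In particular, $\Psi_{ii}\ge3/4$.

The objective in (4) is at most $2\delta$ at $\theta_i$. Therefore $\|Q_{OO}(\hat\theta_i-\theta_i)\|_\infty\le4\delta$, and
$$|\hat\Psi_{ii'}-\Psi_{ii'}|\le2\delta+|\theta_i^TQ_{OO}(\hat\theta_{i'}-\theta_{i'})|\le3\delta.\tag{16}$$
For $J=\{j,k\}$, (15) gives $\Gamma_{jk}=\Psi_{jk}/\sqrt{\Psi_{jj}\Psi_{kk}}$. So (16) proves (7) with an absolute constant $C_0$. The graph recovery statements follow, using $|\Gamma_{jk}|\ge|\Theta_{jk}|/M$.

*Diagonal entries.* Take $J=\{j\}$. By (15) and Lemma 3.1(a), formula (5) holds with all hats removed. Denote its angles by $\alpha_1,\dots,\alpha_t$, and put $x_i=(\sin\alpha_i)^{-1/2}\ge1$. Then $\prod_ix_i=\sigma_{j\cdot T}^{-1/2}\le M^{1/4}$. Since $\prod_ix_i\ge1+\sum_i(x_i-1)$, we get $\sum_ix_i\le t+M^{1/4}$.

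By (12), $|\sin\hat\alpha_i/\sin\alpha_i-1|\le C\lambda x_i$. Together with (14) and (16), this gives
$$\max_j|\hat\Theta_{jj}/\Theta_{jj}-1|\le\delta':=C\lambda(sB^q+M^{1/4})\le\tfrac12.$$

*Row sums.* By (7), the thresholded version of $\hat\Gamma_{jk}$ differs from $\Gamma_{jk}$ by at most $\min\{|\Gamma_{jk}|,3C_0\lambda\}$. Hence, for all $j,k$,
$$|\hat\Theta_{jk}-\Theta_{jk}|\le\delta'|\Theta_{jk}|+2\min\{|\Theta_{jk}|,3C_0M\lambda\}.$$
Summing over $k$ yields
$$\|\hat\Theta-\Theta\|_{L_1}\le CsB^qM\lambda+CM^{5/4}\lambda+2s(3C_0M\lambda)^{1-q}.$$
Since $BM\lambda\le1$, we have $B^qM\lambda\le(M\lambda)^{1-q}$. The matrix $\hat\Theta-\Theta$ is symmetric, so its spectral norm is at most its largest absolute row sum. This proves (8). ∎

## 6 Lower Bounds

The bounds in this section apply to all estimators, whether or not they are based on ranks. We begin with the first term of (8). The Gaussian lower bound of [4] does not impose a unit diagonal on $\Sigma$, so it has to be transferred to the present class.

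**Proposition 6.1.** Let $d$ be even, $M\ge20$ and $s\ge30M^q$. Consider the Gaussian laws whose inverse correlation matrix $\Theta$ lies in $\mathcal S_d(q,s,M)$.

(a) Fix $q$ and $\beta>1$. Suppose that, as $n\to\infty$, we have $d\ge n^\beta$ and $s\lambda^{1-q}\log d=o(M^q)$. There is $c>0$ such that, for large $n$, every estimator has spectral error at least $cs(M\lambda)^{1-q}$ with probability at least $c$ under one of these laws.

(b) Let $q=0$ and $\lambda\le1$, and let $d$ be large. There is an absolute $c>0$ such that every graph estimator fails with probability at least $1/2$ under one of these laws in which all nonzero entries of $\Theta$ exceed $cM\lambda$ in absolute value.

*Proof.* Put $M'=M/5$ and $s'=s/10$. Let $\Omega\succeq\mathbf I$ have size $d/2$, satisfy $\|\Omega\|_{L_1}\le M'$, and have off-diagonal $\ell_q$ row sums at most $s'$. Given $X'\sim N(0,\Omega^{-1})$, draw an independent $X''\sim N(0,\mathbf I)$. The vector $(X'',X''+X')$ has variances in $[1,2]$ and precision matrix
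$$\begin{pmatrix}\mathbf I+\Omega&-\Omega\\-\Omega&\Omega\end{pmatrix}.$$
Standardization multiplies each entry by a factor in $[1,2]$ and leaves the upper left block unchanged. Thus $\Theta\in\mathcal S_d(q,s,M)$. Any estimator of $\Theta$ or $G$ gives an estimator of $\Omega$ or its support that is at least as accurate.

For (a), put $r_n=s(M\lambda)^{1-q}$. Under the stated growth conditions, Theorem 5 and Section 4.2 of [4] (arXiv numbering) provide a finite family of matrices $\Omega$ with the two row-sum bounds above. Its members are within spectral distance $O(r_n)=o(M')$ of $(M'/2)\mathbf I$, so they satisfy $\Omega\succeq\mathbf I$. Its minimax squared spectral risk is at least a constant times $r_n^2$.

Projecting an estimator onto this family at most doubles its error and makes the error $O(r_n)$. The risk bound therefore implies the stated probability bound.

For (b), let $\Omega$ have diagonal $M'/2$ and a single symmetric pair of off-diagonal entries $c'M'\lambda$, at an unknown position. The Kullback–Leibler divergence of each sample law from that with precision $(M'/2)\mathbf I$ is at most $Cc'^2\log d$. For small $c'$, Fano's inequality gives the claim. ∎

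The second term of (8) has a different origin. When the variables are highly correlated, a power transformation can almost conceal a change in their correlation.

**Theorem 6.1.** Fix $d\ge3$. There is $c_d>0$ such that the following holds for all $M\ge48$, $\kappa>1$ and $n\ge\sqrt M$. For every estimator $\check\Theta$, some transelliptical law with $\Theta\in\mathcal S_d(0,d,M)$ and lognormal $\xi$ of spread at most $\kappa$ satisfies
$$\mathbb P\Big(\|\check\Theta-\Theta\|_{L_2}\ge c_d\,\frac{M\min\{M^{1/4},\log\kappa\}}{\sqrt n}\Big)\ge\frac14.$$

Take $\kappa=\exp(M^{1/4})$ and $n$ large enough for (6), and let $M$ grow. The theorem then shows that (8) is false if $5/4$ is replaced by a smaller exponent.

*Proof.* Implied constants may depend on $d$. Put $L=\min\{M^{1/4},\log\kappa\}$ and $P=\mathbf I-\mathbf 1\mathbf 1^T/d$. For $\gamma\in[1,2]$, define
$$\epsilon=\gamma\sqrt{3/M}\le\tfrac12,\qquad m=d-(d-1)\epsilon^2,\qquad\Sigma_\gamma=(1-\epsilon^2)\mathbf 1\mathbf 1^T+\epsilon^2\mathbf I.$$
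Then $\Theta_\gamma=\epsilon^{-2}P+\mathbf 1\mathbf 1^T/(md)$, and $\|\Theta_\gamma\|_{L_1}\le2\epsilon^{-2}+1\le M$.

Let $\log\xi\sim N(0,\gamma^2L^2/9)$. Its interquartile range is below $L$, so $\xi$ has spread at most $\kappa$. Set $X_l=\operatorname{sign}(Z_l)|Z_l|^{1/\gamma}$. We bound the Fisher information for $\gamma$.

Fix $x$ with nonzero coordinates. Write $z_l=\operatorname{sign}(x_l)|x_l|^\gamma$, $\xi=(z^T\Theta_\gamma z)^{1/2}$ and $y=z/\xi$. In the density of $X$, the Jacobian contributes $\gamma^d$, the determinant contributes $\gamma^{-(d-1)}$, and the density of $\log\xi$ contributes $\gamma^{-1}$. These factors cancel. Up to a term free of $\gamma$,
$$\log p_\gamma(x)=-\tfrac12\log m+\sum_l\log|z_l|-d\log\xi-\frac{9(\log\xi)^2}{2\gamma^2L^2}.$$

Let a dot denote $\gamma\,\partial/\partial\gamma$ at fixed $x$, and apply functions to vectors coordinatewise. Then $\dot z_l=z_l\log|z_l|$ and $\dot\xi/\xi=\log\xi+\Delta$, where
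$$\Delta=y^T\Theta_\gamma(y\log|y|)+\tfrac12y^T\dot\Theta_\gamma y.$$
Therefore
$$\frac{\dot p_\gamma}{p_\gamma}=O(\epsilon^2)+\sum_l(\log|y_l|-\Delta)-\frac{9\Delta\log\xi}{\gamma^2L^2}.\tag{17}$$

Under $p_\gamma$, the vector $y=\Sigma_\gamma^{1/2}U$ is independent of $\xi$. Write $y=a\mathbf 1+\epsilon u$, where $u=PU$. The variables $a$ and $y_l$ lie in $[-1,1]$ and have densities that are $O(1)$. Since $y^T\Theta_\gamma y=1$, for every $t>0$ we have
$$\Delta=\log t+\Big(\frac u\epsilon+\frac am\mathbf 1\Big)^T\big(y\log|y/t|\big)-\|u\|_2^2+O(\epsilon^2).$$

If $|a|\ge2\epsilon$, take $t=|a|$. Then $\log|y_l/a|=O(\epsilon/|a|)$ and $y_l\log|y_l/a|=\epsilon u_l+O(\epsilon^2/|a|)$. The terms $\|u\|_2^2$ cancel, so $\log|y_l|-\Delta=O(\epsilon/|a|)$.

If $|a|<2\epsilon$, take $t=\epsilon$. Then $|y_l|\le3\epsilon$ and $y_l\log|y_l/\epsilon|=O(\epsilon)$. So $\log|y_l|-\Delta=\log|y_l/\epsilon|+O(1)$.

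Integrating against the bounded densities gives $\mathbb E(\log|y_l|-\Delta)^2=O(\epsilon)$, and hence $\mathbb E\Delta^2=O(1)$. By (17), the Fisher information is $O(\epsilon+L^{-2})=O(L^{-2})$, uniformly for $\gamma\in[1,2]$. The Cauchy–Schwarz inequality then gives
$$\int(\sqrt{p_\gamma}-\sqrt{p_{\gamma'}})^2=O\big((\gamma-\gamma')^2/L^2\big).$$

Take $\gamma'=1$ and $\gamma=1+c'L/\sqrt n$, with $c'\le1$ small depending on $d$. The laws of the two samples are within total variation distance $1/2$, while
$$\|\Theta_\gamma-\Theta_1\|_{L_2}\ge\frac M3(1-\gamma^{-2})\ge\frac{M(\gamma-1)}4.$$
Le Cam's two-point argument completes the proof. ∎

## 7 Discussion and Comparison with Related Work

The model, the parameter space and the pilot estimator are those of [12], which builds on [3]. The rate $s(M\lambda)^{1-q}$ and the hard family used in Proposition 6.1(a) are due to [4]. Reading an edge from a $2\times2$ Schur complement, as in (4), is also the approach of [1]. For Gaussian data, [14] recover the graph with a sample size that does not depend on conditioning at all. In (7), conditioning and the generating variable are absent from the error bound, but they remain in the sample size condition.

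Several other ingredients have precedents. The sign statistic is a conditional form of Blomqvist's coefficient [2]. Related statistics based on quantile residuals appear in [18, 15], and [16] interpret transelliptical graphs through conditional Kendall's tau. Combining sample splitting with a statistic that is insensitive to nuisance errors is standard [5]. Hinkley [8] chooses a power transformation by matching upper and lower quantiles, and (2) is a nonparametric conditional version of that idea. The passage from (11) to approximate linearity is an elementary inequality of Whitney type [17]. Identifiability of the generator under smoothness conditions, and procedures for estimating it, are studied in [6].

Our results have three limitations. First, the exponent $A$ produced by the proof is large and has not been optimized, and we make no claim about performance at moderate sample sizes. When (6) fails, Theorem 5.1 gives no improvement on [12]. Second, Theorem 6.1 concerns fixed $d$, so it does not show that the factor $\sqrt{\log d}$ is needed in the second term of (8). Third, it reaches $M^{5/4}$ only when the spread grows with $M$. For bounded spread, $q=0$ and $s\ll M^{1/4}$, we do not know whether that term can be removed.
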